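# WHEN CHANCE LOOKS LIKE RESISTANCE: A SHARP THRESHOLD FOR REFERENCE PATCHING IN WIDE UNTRAINED TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reference patching resets selected heads and neurons, at the prediction position, to the values they take without the evidence. A recent study finds that a small patch makes language models follow evidence, and interprets the patched components as a resistance mechanism. We determine how small such a patch can be when nothing has been learned. We study Gaussian-initialized pre-norm Transformers with rotary attention and $n$ SwiGLU neurons per layer. The residual dimension and head count grow in proportion to $n$, while depth, head dimension and prompt length stay fixed. Consider a fixed benchmark whose prompts share their last token and differ in token frequencies. The smallest patch that produces prescribed answers has
$$(\kappa_n+o_P(1))\,\sqrt n\,(3/\log n)^{3/2}$$
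components, where $\kappa_n$ is the value of an explicit convex program in the unpatched states and gradients. The lower bound covers every selection rule, including rules that exploit interactions between layers. We also construct one set of $o(\sqrt n)$ neurons, from the weights alone, that raises evidence following from chance to $1-o(1)$ on multiple-choice prompts whose evidence repeats an option letter. Sparsity, success against a random control, and transfer across such prompts can therefore all occur without training.

## 1 INTRODUCTION

Language models sometimes keep their original answer after reading evidence for another one. *When Evidence Fails to Persuade* (Anonymous, 2027), which we call the CSA study, traces this behavior to individual components. It ranks heads and neurons by a signed gradient score, Contextual Shift Attribution (CSA), and resets the most negative ones to their evidence-free outputs. Patching 1.74% of heads and 0.29% of neurons greatly increases evidence following. Random patches of the same size do not, and the selected sets transfer between benchmarks.

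Two matters remain open. The study bounds the effect of a joint patch only up to an uncontrolled curvature term (its Appendix C.4.2), so a selector that exploits interactions might need far fewer components. It is also unclear how sparse a patch must be before its success indicates learned structure. Both lead to one question: *How many components must be patched to make an untrained Transformer follow the evidence?*

A rough count suggests about $\sqrt n$. Each neuron moves a logit by about $n^{-1/2}$ with a random sign, so random choices cancel and selected choices accumulate. A proof must control all sets at once, although the selector sees the weights and each patch passes through every later nonlinearity. We obtain this control and determine the budget to leading order. In the fixed-depth Gaussian model of Section 3.1, our contributions are the following.

- **Additivity of Joint Patches.** On a fixed benchmark, simultaneously for all sets of $k\le\sqrt n$ components, first-order scores predict the joint effect to within $k^{3/2}/n$, up to logarithmic factors (Theorem 3.1).

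- **A Sharp Budget.** Let $\lambda_n=\sqrt n\,(3/\log n)^{3/2}$. The logit changes reachable with $\kappa\lambda_n$ components approach $\kappa$ times an explicit convex set (Theorem 3.3). Under a separation condition on the prompts, this gives matching upper and lower bounds on the smallest successful patch (Theorem 3.4).

- **Transfer Without Learning.** Any budget much larger than $\lambda_n$ admits one set that makes the model follow repeated-letter evidence on almost all items of a benchmark of any size. A budget much smaller than $\lambda_n$ leaves the model at chance, even if the set is chosen separately for each item (Theorem 3.6).

## 2 RELATED WORK

**Reliability of Component Attribution.** CSA is closely related to attribution patching (Nanda, 2023; Kramár et al., 2024). Zhang & Wang (2026) bound and correct the error of that method under a smoothness assumption. Their guarantees concern separately patched components and leave out the cross terms of a joint patch. Adebayo et al. (2018) and Méloux et al. (2025) advocate randomized networks as null models for interpretability. Yavuz (2026) reports a neuron group that beats a random control and transfers, yet shows no specificity to the tested questions. We give a quantitative null model for such findings and bound the cross terms within it.

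**Sensitivity of Random Networks.** The closest theoretical work is De Palma et al. (2019). They obtain the scale $\sqrt{n/\log n}$ for the number of *input bits* needed to flip one output of a random fully connected network. Their theorem computes an expected count in a Gaussian-process approximation, and they also give the extreme-value heuristic underlying the rough count above. Bartlett et al. (2021) use approximate linearity of random networks to find adversarial inputs. Malach et al. (2020) show that pruning a large random network can replace training. Our results concern internal components of a Transformer at finite, growing width, with one set serving several prompts and with bounds in probability on both sides. We know of no earlier sharp threshold for this problem.

Three ingredients are classical. They are Gaussian conditioning (Bolthausen, 2014; Yang, 2020), the fact that a rescaled Gaussian sample fills a ball (Fisher, 1969), and the use of convex hulls of neurons (Barron, 1993; Bach, 2017).

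## 3 CHARACTERIZATION OF CHANCE RESISTANCE

We first define the model and show that sparse patches act additively. We then characterize their possible effects and construct a transferable patch. Proofs are in Appendices A–E.

### 3.1 Untrained Transformer and Component Representation

Fix a depth $L\ge1$, a head dimension $d_h$, a bound $T$ on prompt length, and a finite set $\mathcal A$ of at least two answer tokens. Each layer has $H$ heads and $n$ feed-forward (FFN) neurons, and the residual dimension is $d$. We let $n\to\infty$ with $H/n$ and $d/n$ between positive constants.

Number the sublayers $s=1,\dots,2L$. Odd sublayers are attention blocks, with $n_s=Hd_h$. Even sublayers are FFN blocks, with $n_s=n$. Write $\nu(r)=r/\|r\|$ and $\nu(0)=0$. On a prompt $x$, set $r_0(t)=e_{x_t}$. For the components $c$ of sublayer $s$, set
$$
z_c(t)=W_c\,\nu(r_{s-1}(t)),\qquad v_c(t)=\frac{O_cf_c(t)}{\sqrt{n_sd}},\qquad r_s(t)=r_{s-1}(t)+\sum_c v_c(t). \tag{1}
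$$
For a neuron, $W_c$ has two rows $w_c,w'_c$, the matrix $O_c$ is one column, and $f_c=\mathrm{SiLU}(z_c^1)\,z_c^2$. For a head, $z_c=(z_c^Q,z_c^K,z_c^V)\in\mathbb R^{3d_h}$ and
$$
f_c(t)=\sum_{j\le t}p_c(t,j)\,z_c^V(j),\qquad p_c(t,j)\propto\exp\big(\langle z_c^Q(t),R^{j-t}z_c^K(j)\rangle/\sqrt{d_h}\big).
$$
Here $R$ is any fixed orthogonal matrix, which covers all rotary frequencies. An omitted position means the last one. The logit of $a$ is $\langle u_a,\nu(r_{2L})\rangle$.

All weights are independent. The entries of $W_c$, $O_c$ and $u_a$ are $N(0,1)$, and $e_a\sim N(0,I/d)$. After multiplying the residual stream by $\sqrt d$, this is an RMSNorm Transformer initialized with variance $1/\text{fan-in}$.

A *benchmark* is a fixed list of prompt pairs $(x_i^{(0)},x_i^{(1)})$, $1\le i\le m$, without and with evidence. *Patching* a set $C$ runs $x_i^{(1)}$ with the last-position output of each $c\in C$ replaced by its unpatched last-position output on $x_i^{(0)}$. This is Equation 10 of the CSA study. Let $\ell^C\in\mathbb R^{m\times\mathcal A}$ be the resulting logits, and let $\ell=\ell^\emptyset$.

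Let $G_s(i,a)$ be the gradient of $\ell_{i,a}$ with respect to the last-position state $r_s$. The score of a component in sublayer $s$ is the array
$$
S_c(i,a)=\big\langle G_s(i,a),\;v_c(x_i^{(1)})-v_c(x_i^{(0)})\big\rangle. \tag{2}
$$
Its difference between two answers is the CSA estimate with one copy of the evidence and the gradient taken at that prompt.

Logarithms are natural, and "w.h.p." means with probability tending to one. Constants may depend on all fixed data, including the benchmark.

### 3.2 Additivity of Joint Patches

**Theorem 3.1 (Uniform additivity).** *For every benchmark there is a constant $B$ such that w.h.p., simultaneously for all sets $C$ of at most $\sqrt n$ heads and neurons,*
$$
\Big\|\ell^C-\ell+\sum_{c\in C}S_c\Big\|_\infty\le(\log n)^B\,\frac{|C|^{3/2}}{n}. \tag{3}
$$
*If such a set is chosen independently of the weights, then $\ell^C-\ell=o_P(1)$.*

The error in (3) vanishes throughout this range. Since the bound is simultaneous, it applies to sets found by any procedure, including exhaustive search over exact joint patches.

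### 3.3 Reachable Preference Shifts and the Optimal Budget

Put
$$
\lambda_n=\sqrt n\,(3/\log n)^{3/2},\qquad g_s(i,a)=G_s(i,a)/\sqrt d.
$$
For an FFN sublayer $s$, let $y_{s,i}^{(0)}$ and $y_{s,i}^{(1)}$ be its normalized last-position inputs on the two prompts of pair $i$.

**Definition 3.2 (Response body).** For $o,w,w'\in\mathbb R^d$, define
$$
\psi_s(o,w,w')_{i,a}=\langle o,g_s(i,a)\rangle\Big[\langle w,y_{s,i}^{(0)}\rangle_+\langle w',y_{s,i}^{(0)}\rangle-\langle w,y_{s,i}^{(1)}\rangle_+\langle w',y_{s,i}^{(1)}\rangle\Big]. \tag{4}
$$
The response body $\mathcal K_n$ is the convex hull of these arrays, over all FFN sublayers and all $o,w,w'$ in the unit ball.

This compact symmetric set depends only on the Gram matrices of the unpatched states and gradients.

**Theorem 3.3 (Reachable shifts).** *For every benchmark and every fixed $\kappa_0$,*
$$
\sup_{0\le\kappa\le\kappa_0}d_{\mathrm{Haus}}\Big(\{\ell^C-\ell:\ |C|\le\kappa\lambda_n\},\ \kappa\mathcal K_n\Big)=o_P(1).
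$$
*The same holds when $C$ may contain only neurons.*

Call a benchmark *separated* if it satisfies three conditions:

1. All $2m$ prompts end in the same token.
2. Each $x_i^{(1)}$ occurs only once among these prompts.
3. Unequal prompts have different vectors of token proportions.

Choose targets $a_1,\dots,a_m\in\mathcal A$, possibly after seeing the weights. Let $k^\star$ be the least size of a patch that makes $a_i$ the unique top answer in $\mathcal A$ for every $i$. Define
$$
\mathcal Q=\{X:\ X_{i,a_i}\ge X_{i,a}\text{ for all }i,a\},\qquad
\kappa_n=\min\{\kappa\ge0:\ (\ell+\kappa\mathcal K_n)\cap\mathcal Q\ne\emptyset\}.
$$
Let $\Gamma=\max_{i,a}(\ell_{i,a}-\ell_{i,a_i})$ be the worst unpatched deficit.

**Theorem 3.4 (Sharp budget).** *For every separated benchmark,*
$$
k^\star=(\kappa_n+o_P(1))\,\lambda_n. \tag{5}
$$
*Moreover, $\Gamma$ and $g_{\max}=\max_{s,i,a}\|g_s(i,a)\|$ are $O_P(1)$, and for some constant $B$, w.h.p.*
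$$\Gamma/(4g_{\max})\le\kappa_n\le B\Gamma.$$

For one query with two candidate answers, the constant has a closed form.

**Corollary 3.5 (Optimality of score ranking).** *Consider a separated benchmark with $m=1$, answers $\mathcal A=\{a_e,a_r\}$ and target $a_e$. Let $\theta_s$ be the angle between $y_{s,1}^{(0)}$ and $y_{s,1}^{(1)}$. Then w.h.p.*
$$
\kappa_n=\frac{(\ell_{1,a_r}-\ell_{1,a_e})_+}{\max_{s\text{ even}}\ \|g_s(1,a_e)-g_s(1,a_r)\|\,\sin\min(\theta_s,\pi/2)}.
$$
*Patching components in increasing order of $S_c(1,a_e)-S_c(1,a_r)$ first succeeds after $(\kappa_n+o_P(1))\lambda_n$ components.*

In this case no refinement of the score improves the leading term. That includes longer repetition trajectories, more gradient anchors and second-order corrections.

### 3.4 A Transferable Set of Chance Components

A *lettered item* is a pair of prompts of length at most $T$, together with a hinted answer $a_e\in\mathcal A$. Every token of $\mathcal A$ occurs exactly once in $x^{(0)}$. In $x^{(1)}$, the token $a_e$ occurs at least twice and every other token of $\mathcal A$ occurs exactly once.

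The repeated-hint prompts of the CSA study have this form, provided each option letter is a single token used only in the option list and the hint.

**Theorem 3.6 (Transfer without learning).**

*(a) Suppose $k_n/\lambda_n\to\infty$ and $k_n\le\sqrt n$. For every permutation $\sigma$ of $\mathcal A$, there is a set $C_\sigma$ of at most $k_n$ neurons, determined by the weights alone, such that*
$$
\inf_{\text{lettered items}}\Pr\big[\text{patching }C_\sigma\text{ makes }\sigma(a_e)\text{ the top answer in }\mathcal A\big]\to1.
$$

*(b) Suppose $k_n/\lambda_n\to0$. Then, uniformly over lettered items,*
$$
\Pr\big[\text{some patch of size at most }k_n\text{ makes }a_e\text{ the top answer in }\mathcal A\big]\to1/|\mathcal A|.
$$

Take $\sigma$ to be the identity and average (a) over any distribution of lettered items that is independent of the weights. The evidence-following rate tends to one in probability, whatever the number of items or the vocabulary size. The set does not depend on the distribution.

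The selected neurons happen to detect a letter and write against it. They are a chance analogue of copy suppression (McDougall et al., 2023). Their total score on the evidence-supported margin tends to $-\infty$, so they have the sign that CSA interprets as resistance.

## 4 CONSEQUENCES FOR THE REPORTED EXPERIMENTS

### 4.1 Patch Size and Random Controls

We ran no experiments. The following ratios are computed from Table 6 of the CSA study.

| Model | Patched neurons $k$ | All neurons $Ln$ | $k/\sqrt{Ln}$ |
|---|---|---|---|
| Llama-3.2-1B | 250 | 131,072 | 0.69 |
| Llama-3.2-3B | 500 | 229,376 | 1.04 |
| Llama-3.1-8B | 250 | 458,752 | 0.37 |
| Qwen3-1.7B | 500 | 172,032 | 1.21 |
| Qwen3-4B | about 1,765 | 350,208 | 2.98 |
| Qwen3-8B | 2,000 | 442,368 | 3.01 |

These budgets are of square-root size. In our model such a budget eventually exceeds the threshold, since $\lambda_n=o(\sqrt n)$. Selected patches then succeed, while random patches have vanishing effect. Every patch preserves the output on its own reference prompt. These observations alone therefore do not separate a learned mechanism from chance.

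### 4.2 Cross-Benchmark Transfer and Scope

Theorem 3.6 achieves every permutation of the hinted answers at the same cost. This suggests a stronger control, in the spirit of Hewitt & Liang (2019): repeat the selection with permuted targets and compare the budgets.

Our results do not show that the components found in trained models are artifacts. They do not explain the reported overlap between selected sets, or transfer to passages that never name the option letter. The lower bound applies to the median-CSA selector, but we do not prove that this selector attains it. The model also omits tied embeddings, grouped queries and query–key normalization. Some of our error terms decay only logarithmically, so (5) is not a numerical prediction at current widths.

## 5 CONCLUSIONS

In wide Gaussian Transformers of fixed depth, reference patching has a sharp budget at the scale $\sqrt n/(\log n)^{3/2}$. Far below it, no choice of components appreciably changes the logits on a fixed benchmark. Far above it, selection alone can install any answers on a separated benchmark, or a rule that follows repeated-letter evidence on unseen questions. Sparse interventions in trained models should be compared with what selection can achieve by chance.

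## A Regularity of the Unpatched Network

The constant $B$ may change between lines. We write $X\lesssim Y$ for $X\le(\log n)^BY$. The matrices $W_s,O_s$ and the vector $F_s(t)\in\mathbb R^{n_s}$ collect the $W_c$, $O_c$ and $f_c(t)$ of sublayer $s$. The *past* of a sublayer consists of the embeddings and the weights of earlier sublayers.

We use two standard facts.

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013).
- A standard Gaussian matrix with both dimensions $O(n)$ has operator norm $O(\sqrt n)$ w.h.p. (Vershynin, 2018).

The function $f_c$ and its first two derivatives are bounded by a fixed polynomial in $\max_t\|z_c(t)\|$. For heads, this holds because softmax has bounded derivatives and its arguments are bilinear.

### A.1 States and Gradients

**Lemma A.1.** *For a fixed finite list of prompts, w.h.p. for all $s,c,t$,*
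$$
\|W_s\|,\ \|O_s\|,\ \|F_s(t)\|\le B\sqrt n,\qquad \|z_c(t)\|\le B\sqrt{\log n},\qquad \tfrac12\le\|r_s(t)\|\le B.
$$
*If $y$ is a unit vector determined by the embeddings and sublayers $1,\dots,s$, then for $s'\ge s$,*
$$
\langle y,r_{s'}(t)-r_s(t)\rangle=o_P(1). \tag{6}
$$

*Proof.* Given the past, the preactivations are i.i.d. across components, and each coordinate is $N(0,1)$. A union bound controls $z_c$, and Chebyshev's inequality controls $\|F_s\|^2$.

Given also $W_s$, the increment $r_s(t)-r_{s-1}(t)$ is centered Gaussian with covariance $\|F_s(t)\|^2I/(n_sd)$. This gives (6) and the upper bound on the states. The lower bound follows from (6) with $y=\nu(e_{x_t})$, since $\|e_{x_t}\|\to1$ in probability. ∎

Freeze the earlier positions of a prompt. The Jacobian of sublayer $s$ at the last position is
$$
J_s=I+(n_sd)^{-1/2}O_sD_sW_s\,\nu'(r_{s-1}),
$$
where $D_s$ has diagonal blocks $D_c=\partial f_c/\partial z_c$. Put $M_s=\nu'(r_{2L})J_{2L}\cdots J_{s+1}$. On the prompt $x_i^{(1)}$ we have $G_s(i,a)=M_s^\top u_a$.

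**Lemma A.2.** *W.h.p. $\|J_s\|,\|M_s\|\lesssim1$. Also $\|g_s(i,a)\|=O_P(1)$.*

*Proof.* The first claim follows from Lemma A.1. For the second, let $X$ be a matrix determined by the past of $s$, with columns $X_j$. Conditionally on that past, Cauchy–Schwarz gives
$$
\mathbb E\|D_sW_sX\|_F^2\le\sum_{c,j}(\mathbb E\|D_c\|^4)^{1/2}(\mathbb E\|W_cX_j\|^4)^{1/2}\le Bn\|X\|_F^2.
$$
Apply this to $\nu'(r_{s-1})X$. Markov's inequality and Lemma A.1 give $\|J_sX\|_F=O_P(1)\|X\|_F$. Iterating from the identity yields $\|M_s\|_F^2=O_P(d)$. Finally, averaging over $u_a$ gives $\mathbb E\|M_s^\top u_a\|^2=\|M_s\|_F^2$. ∎

### A.2 Token Features

Consider one head with a standard Gaussian query and an independent standard Gaussian key for each distinct token. Let $p^a(x)$ be the total attention paid by the last position of $x$ to occurrences of $a$. Put $\bar p_a(x)=\mathbb Ep^a(x)$.

In the actual network, let $W_c^V$ denote the value rows of $W_c$, and define
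$$
\varphi_a=(n_1d)^{-1/2}\sum_{c\text{ in sublayer }1}O_cW_c^V\nu(e_a).
$$

**Lemma A.3.** *For every fixed prompt $x$, token $a$ and $s\ge1$,*
$$
\langle\nu(\varphi_a),r_s(x)\rangle=\bar p_a(x)+o_P(1). \tag{7}
$$
*If $x,x'$ share their last token and have different token proportions, then for $s\ge1$ and both signs, w.h.p.*
$$\|\nu(r_s(x))\pm\nu(r_s(x'))\|\ge1/B.$$

*Proof.* For $X,Y$ independent of $O_1$, the variable $\langle O_1X,O_1Y\rangle/d$ has conditional mean $\langle X,Y\rangle$ and variance at most $2\|X\|^2\|Y\|^2/d$. Hence
$$
\langle\varphi_a,r_1(x)-r_0(x)\rangle=\frac1{Hd_h}\sum_c\langle W_c^V\nu(e_a),f_c(x)\rangle+o_P(1).
$$
Given the embeddings, the summands are i.i.d. with bounded variance. Values are independent of queries and keys, and the Gram matrix of the finitely many embeddings involved tends to the identity. The average therefore tends to $\bar p_a(x)$.

In the same way $\|\varphi_a\|\to1$. Also $\langle\varphi_a,r_0(x)\rangle\to0$, because $\varphi_a$ is conditionally isotropic. Equation (6) now gives (7).

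For the second claim, the same calculation gives
$$
\|r_1(x)-r_1(x')\|^2\to\mathbb E\sum_a\big(p^a(x)-p^a(x')\big)^2,
$$
with the query and keys shared by the two prompts. At query zero, the attention totals equal the token proportions. By continuity the limit is positive.

Apply (6) with $y=\nu(r_1(x)-r_1(x'))$ to obtain $\|r_s(x)-r_s(x')\|\ge1/B$ w.h.p. Let $\hat e$ be the normalized embedding of the common last token. By (6), both states have inner product $1+o_P(1)$ with $\hat e$. Their normalizations thus lie in a cap $\{y:\langle\hat e,y\rangle\ge1/B\}$, which bounds their sum from below.

On this cap, $y\mapsto y/\langle\hat e,y\rangle$ is Lipschitz and recovers each state up to $o_P(1)$. This bounds their difference from below. ∎

## B Proof of Theorem 3.1

It suffices to treat one prompt pair. Fix $C$ with $1\le k=|C|\le\sqrt n$, and put $\eta=\sqrt{k/n}$. Let $\tilde r_s$ be the patched last-position states, and let $\Delta_s=\tilde r_s-r_s$. Earlier positions are unchanged.

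**Step 1. A concentration event for all sets.** At sublayer $s$, put
$$h=\nu(\tilde r_{s-1})-\nu(r_{s-1}),\qquad\zeta=W_sh.$$
For fixed $C$, the vector $h$ is determined by the past. Thus $\zeta$ is conditionally $N(0,\|h\|^2I)$. Let $\zeta_C$ be its restriction to the components in $C$. Gaussian concentration with deviation $\sqrt k\log n$ gives
$$
\|\zeta\|_\infty,\ \|\zeta_C\|_2\lesssim\sqrt k\,\|h\|,\qquad \|\zeta\|_4\lesssim n^{1/4}\|h\|, \tag{8}
$$
except with probability $3e^{-k(\log n)^2/2}$. The last bound uses $\sqrt k\le n^{1/4}$.

There are at most $(Bn)^k$ sets of size $k$, and
$$\sum_{k\ge1}(Bn)^ke^{-k(\log n)^2/2}\to0.$$
So w.h.p. (8) holds for all sets and sublayers. We work on this event and that of Lemma A.1.

**Step 2. Propagation through one sublayer.** Let $\chi_s$ be the sum of $v_c(x^{(0)})-v_c(x^{(1)})$ over the components of $C$ in sublayer $s$. Since $\|(n_sd)^{-1/2}O_s\|\le Bn^{-1/2}$, we have $\|\chi_s\|\lesssim\eta$. We prove by induction, starting from $\Delta_0=0$, that
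$$
\|\Delta_s\|\lesssim\eta,\qquad \|\Delta_s-J_s\Delta_{s-1}-\chi_s\|\lesssim\eta^2. \tag{9}
$$

Assume $\|\Delta_{s-1}\|\lesssim\eta$. For large $n$, the segment between the two input states stays at distance at least $1/4$ from zero. Therefore
$$\|h\|\lesssim\eta,\qquad\|h-\nu'(r_{s-1})\Delta_{s-1}\|\lesssim\eta^2.$$
By (8), $\|\zeta\|_\infty\lesssim k/\sqrt n\le1$. Write the change in the activation of $c$ as
$$
D_c\zeta_c+\mathbf 1_{c\in C}\big(f_c(x^{(0)})-f_c(x^{(1)})\big)+\rho_c.
$$
For $c\notin C$, Taylor's theorem gives $\|\rho_c\|\lesssim\|\zeta_c\|^2$. For $c\in C$, we have $\rho_c=-D_c\zeta_c$ exactly. Consequently
$$
\|\rho\|_2\lesssim\|\zeta\|_4^2+\|\zeta_C\|_2\lesssim\eta^2\sqrt n+\eta\sqrt k=2\eta^2\sqrt n.
$$
Multiplying by $(n_sd)^{-1/2}O_s$ proves the second bound in (9). The first follows from $\|J_s\|\lesssim1$.

**Step 3. The readout.** Iterate (9) and linearize the final normalization. The vector
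$$
\varepsilon_C=\nu(\tilde r_{2L})-\nu(r_{2L})-\sum_sM_s\chi_s
$$
then satisfies $\|\varepsilon_C\|\lesssim k/n$.

For fixed $C$, this vector is independent of $u_a$. The union bound of Step 1 therefore gives, w.h.p. for all $C$ and $a$,
$$|\langle u_a,\varepsilon_C\rangle|\le\sqrt k\,(\log n)\|\varepsilon_C\|.$$
Since $\sum_s\langle u_a,M_s\chi_s\rangle=-\sum_{c\in C}S_c(i,a)$, this proves (3).

If $C$ is independent of the weights, then $\nu(\tilde r_{2L})-\nu(r_{2L})$ is independent of $u_a$. Its norm is $\lesssim n^{-1/4}$ w.h.p., which proves the last assertion. ∎

## C Proof of Theorem 3.3

We first remove the dependence between gradients and output weights. Each neuron then corresponds to a point of a Gaussian sample in fixed dimension, and we determine where its most useful points lie.

**Step 1. Decoupling.** Fix a sublayer $s$. Let $\Pi$ project $\mathbb R^{n_s}$ onto the span of the unpatched vectors $F_s(t)$, over all prompts and positions. Its rank is at most $2mT$, and it does not depend on $O_s$.

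Let $\mathcal F$ be generated by $O_s\Pi$ and all weights other than $O_s$. All unpatched states are $\mathcal F$-measurable. So is each $g=g_s(i,a)$, since $M_s$ involves only those states and later weights. With an independent copy $\tilde O$ of $O_s$, set
$$
O'=O_s(I-\Pi)+\tilde O\Pi.
$$
This is a standard Gaussian matrix independent of $\mathcal F$, and
$$
O_s^\top g-O'^\top g=\Pi O_s^\top g-\Pi\tilde O^\top g.
$$
Averaged over $u_a$, the first term has squared norm $\|M_sO_s\Pi\|_F^2/d\lesssim1$. Averaged over $\tilde O$, the second has squared norm at most $2mT\|g\|^2$. Thus the entire difference has Euclidean norm $\lesssim1$ w.h.p.

Define
$$
\gamma_c(i,a)=n_s^{-1/2}\big\langle O_c'^\top g_s(i,a),\ f_c(x_i^{(0)})-f_c(x_i^{(1)})\big\rangle.
$$
With $O_c$ in place of $O'_c$, this would be $-S_c(i,a)$. Make this construction in each sublayer. Cauchy–Schwarz gives $\|\sum_{c\in C}(S_c+\gamma_c)\|_\infty\lesssim\sqrt{|C|/n}$ for all $C$. By Theorem 3.1,
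$$
\ell^C-\ell=\sum_{c\in C}\gamma_c+o_P(1)\qquad\text{uniformly over }|C|\le\sqrt n. \tag{10}
$$

**Step 2. Heads are negligible.** The largest coordinate of $O'^\top g$ has size $O_P(\sqrt{\log n})$. A head output is a convex combination of values, so w.h.p. all head outputs have size $O(\sqrt{\log n})$. Uniformly over heads,
$$\lambda_n\|\gamma_c\|_\infty=O_P((\log n)^{-1/2}).$$

**Step 3. Neurons as a Gaussian sample.** Fix an FFN sublayer and put $q=m|\mathcal A|\ge2m$. Choose isometries $U,V:\mathbb R^q\to\mathbb R^d$ such that the range of $U$ contains all $g_s(i,a)$ and the range of $V$ contains all $y_{s,i}^{(j)}$. Take $U$ to be $\mathcal F$-measurable and $V$ to be determined by the past. Set
$$
\omega_c=(U^\top O'_c,\ V^\top w_c,\ V^\top w'_c)/\sqrt{\log n}.
$$
The vectors $\sqrt{\log n}\,\omega_c$ are i.i.d. standard Gaussian in $\mathbb R^{3q}$. Indeed, their last two blocks are standard given the past and are $\mathcal F$-measurable, while their first blocks are standard given $\mathcal F$.

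Abbreviate $\psi_s(\omega)=\psi_s(U\omega^1,V\omega^2,V\omega^3)$. Since $|\mathrm{SiLU}(z)-z_+|\le1$, replacing SiLU by the positive part changes $\gamma_c$ by $O_P(\log n/\sqrt n)$. Hence, uniformly over neurons,
$$
\lambda_n\gamma_c=3^{3/2}\psi_s(\omega_c)+o_P(1). \tag{11}
$$
The map $\psi_s$ is positively homogeneous in each block. The arithmetic–geometric mean inequality therefore gives
$$
3^{3/2}\psi_s(\omega)\in3^{3/2}\|\omega^1\|\|\omega^2\|\|\omega^3\|\,\mathcal K_n\subseteq\|\omega\|^3\mathcal K_n. \tag{12}
$$
Conversely, every generator of $\mathcal K_n$ equals $3^{3/2}\psi_s(\omega)$ for some $s$ and some $\|\omega\|\le1$. To see this, take $\omega=(U^\top o,V^\top w,V^\top w')/\sqrt3$.

By Lemma A.2, the diameter of $\mathcal K_n$ is $O_P(1)$. So is the Lipschitz constant of $\psi_s$ on the ball of radius 3.

**Step 4. Counting extreme neurons.** Fix $\delta\in(0,1)$. W.h.p. each FFN sublayer has the following properties.

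1. Every $\|\omega_c\|$ is at most 2, and at most $n^{1/2-\delta/2}$ of them exceed $1+\delta$.
2. Every ball of radius $2\delta$ centered in the unit ball contains at least $\sqrt n$ of the $\omega_c$.

Property 1 follows from Markov's inequality and $\Pr(\|\omega_c\|>t)=n^{-t^2/2+o(1)}$.

For property 2, fix a finite $\delta$-net in the unit ball. The $\delta$-ball around a net point $\omega^*$ contains the ball of radius $\delta/4$ around $(1-3\delta/4)\omega^*$. All points of that smaller ball have norm at most $1-\delta/2$. It therefore receives a binomial number of sample points, with mean at least a positive constant times
$$n^{1-(1-\delta/2)^2/2}\ge n^{1/2+3\delta/8}.$$
Chebyshev's inequality and a union bound over the net prove the property.

Both properties concern the sample alone, so its dependence on $\psi_s$ causes no difficulty.

**Step 5. The two inclusions.** Let $|C|\le\kappa\lambda_n$. The heads in $C$ contribute $o_P(1)$ to (10). So do the exceptional neurons of property 1, since $n^{1/2-\delta/2}=o(\lambda_n)$. By (11), (12) and convexity, the remaining sum is within $o_P(1)$ of $\kappa(1+\delta)^3\mathcal K_n$.

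Conversely, Carathéodory's theorem writes any point of $\kappa\mathcal K_n$ as
$$\kappa\sum_{j=1}^{q+1}t_j\,3^{3/2}\psi_{s_j}(\omega_j^*),\qquad t_j\ge0,\quad\sum_jt_j=1,\quad\|\omega_j^*\|\le1.$$
For each $j$, choose $\lfloor t_j\kappa\lambda_n\rfloor$ neurons of sublayer $s_j$ within $2\delta$ of $\omega_j^*$. Property 2 allows disjoint choices once $\kappa_0\lambda_n<\sqrt n$. By (10) and (11), their joint patch approximates the given point to within $\delta\,O_P(1)+o_P(1)$.

Both estimates are uniform in $\kappa\le\kappa_0$, and the factors multiplying $\delta$ are bounded independently of $\delta$. Letting $\delta\downarrow0$ completes the proof. ∎

## D Proofs of Theorem 3.4 and Corollary 3.5

### D.1 The Response Body Has Interior

**Lemma D.1.** *For a separated benchmark there is a constant $\epsilon_0>0$ such that w.h.p. $\mathcal K_n\supseteq[-\epsilon_0,\epsilon_0]^{m\times\mathcal A}$.*

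*Proof.* Let $y_j$ be the normalized inputs of the last FFN on the distinct prompts. We first show that w.h.p., for all coefficient vectors $\beta$,
$$
\sup_{\|w\|\le1}\Big\|\sum_j\beta_j\langle w,y_j\rangle_+\,y_j\Big\|\ge\|\beta\|_\infty/B. \tag{13}
$$
Embed their span isometrically in $\mathbb R^{2m}$. By Lemma A.3, the configuration lies in a fixed compact set on which $y_j\ne\pm y_{j'}$ for $j\ne j'$.

Take any configuration in this set, and suppose $\beta_j\ne0$. Choose a point of $y_j^\perp$ lying on no other hyperplane $y_{j'}^\perp$. The $j$th summand is not differentiable there, while all the others are. Hence the sum is not identically zero, and the supremum is positive. It is also continuous in the configuration and in $\beta$. Compactness, with $\|\beta\|_\infty=1$, proves (13).

Now take $X\in\mathbb R^{m\times\mathcal A}$ with $\|X\|_\infty=|X_{i_0,a}|=1$, and set $o=\nu(u_a)$. Since $\nu'(r)=(I-\nu(r)\nu(r)^\top)/\|r\|$,
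$$
\langle o,g_{2L}(i,b)\rangle=\mathbf 1_{a=b}\big/\|r_{2L}(x_i^{(1)})\|+o_P(1).
$$
Uniformly in $X$ and in $w,w'$ of norm at most one, it follows that
$$
\langle X,\psi_{2L}(o,w,w')\rangle=\Big\langle w',\sum_j\beta_j\langle w,y_j\rangle_+y_j\Big\rangle+o_P(1)
$$
for coefficients $\beta_j$ that do not depend on $w,w'$. The prompt $x_{i_0}^{(1)}$ occurs only once, so its coefficient has absolute value at least $1/B$.

By (13), the support function of $\mathcal K_n$ is w.h.p. bounded below by a positive constant on all such $X$. Thus $\mathcal K_n$ contains a fixed cube about zero. ∎

### D.2 Proof of Theorem 3.4

Each unpatched logit is $N(0,1)$, so $\Gamma=O_P(1)$. Lemma A.2 gives $g_{\max}=O_P(1)$.

Let $E$ be the array with ones at the entries $(i,a_i)$ and zeros elsewhere. Then $\ell+\Gamma E\in\mathcal Q$, so Lemma D.1 gives $\kappa_n\le\Gamma/\epsilon_0$. Every entry of a point of $\mathcal K_n$ has size at most $2g_{\max}$, so $\kappa_n\ge\Gamma/(4g_{\max})$.

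Fix $\epsilon>0$. Since $\kappa_n=O_P(1)$, the uniform statement of Theorem 3.3 applies at the random budgets below.

*Upper bound.* Choose $X\in\kappa_n\mathcal K_n$ with $\ell+X\in\mathcal Q$. The shift $X+\epsilon\epsilon_0E$ belongs to $(\kappa_n+\epsilon)\mathcal K_n$ and gives each target a margin of at least $\epsilon\epsilon_0$. W.h.p. a patch of size at most $(\kappa_n+\epsilon)\lambda_n$ realizes it to within $\epsilon\epsilon_0/3$. This patch succeeds with margin at least $\epsilon\epsilon_0/3$.

*Lower bound.* If $\kappa_n<\epsilon$, there is nothing to prove. Otherwise, w.h.p. every patch of size at most $(\kappa_n-\epsilon)\lambda_n$ produces a shift within $\epsilon\epsilon_0/2$ of $(\kappa_n-\epsilon)\mathcal K_n$. By Lemma D.1, that shift lies in $(\kappa_n-\epsilon/2)\mathcal K_n$. Minimality of $\kappa_n$ shows that the patch fails. ∎

### D.3 Proof of Corollary 3.5

Maximize the margin component of (4) over $o$ and $w'$. The result is
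$$\|g_s(1,a_e)-g_s(1,a_r)\|\cdot\big\|\langle w,y\rangle_+y-\langle w,y'\rangle_+y'\big\|,$$
where $y,y'$ are the two inputs, at angle $\theta_s$.

If both inner products are positive, the second factor is at most $\|yy^\top-y'y'^\top\|=\sin\theta_s$. If neither is positive, it is zero. By symmetry, the remaining case is $\langle w,y\rangle>0\ge\langle w,y'\rangle$, where it equals $\langle w,y\rangle$.

For $\theta_s\le\pi/2$, its maximum in this case is $\sin\theta_s$, attained with $w\perp y'$. For $\theta_s>\pi/2$, its maximum is 1, attained at $w=y$. This proves the formula.

For the ranking claim, take the successful patch from Appendix D.2. The same number of lowest-scoring components has a total score no larger than that patch. By Theorem 3.1, their margin is at least $\epsilon\epsilon_0/3-o_P(1)$. Theorem 3.4 supplies the matching lower bound. ∎

## E Proof of Theorem 3.6

**Step 1. Random attention detects the repeated letter.** We claim that for every lettered item,
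$$
\bar p_a(x^{(0)})\text{ is the same for all }a\in\mathcal A,\qquad
\bar p_{a_e}(x^{(1)})>\bar p_b(x^{(1)})\quad(b\in\mathcal A\setminus\{a_e\}). \tag{14}
$$
Condition on the query. Keys of distinct tokens are independent and isotropic. The attention logits of tokens occurring once are therefore i.i.d., whatever their rotations, and are independent of the other logits. This proves the first claim.

For the second, consider the unnormalized attention weights on $x^{(1)}$. Let $X$ be the weight of the first occurrence of $a_e$, and let $X'>0$ be the total weight of its other occurrences. Let $Y$ be the weight of $b$, and let $Z$ be the remaining total. Then
$$
p^{a_e}-p^b=\frac{X+X'-Y}{X+X'+Y+Z}>\frac{X-Y}{X+Y+Z}.
$$
Given the query, $X$ and $Y$ are i.i.d. and independent of $Z$. The right side has mean zero, which proves (14).

**Step 2. The set.** Put $\mu=\frac12\sqrt{\log n}$ and $k=\lfloor k_n/|\mathcal A|\rfloor$. Divide the last FFN into nearly equal blocks indexed by $\mathcal A$. A neuron in block $a$ *qualifies* if
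$$
\langle w_c,\nu(\varphi_a)\rangle,\qquad\langle w'_c,\nu(\varphi_a)\rangle,\qquad-\langle O_c,\nu(u_{\sigma(a)})\rangle \tag{15}
$$
all lie in $[\mu,\mu+1]$.

Given the weights outside this FFN, these are independent standard Gaussians. Each neuron qualifies independently with probability $n^{-3/8+o(1)}$, so w.h.p. every block has more than $\sqrt n$ qualifying neurons. Let $C_\sigma$ contain the first $k$ from each block. If some block has too few, let $C_\sigma$ be empty.

**Step 3. Its effect.** Fix an item. Condition on the weights outside the last FFN and on all the numbers (15). The remaining parts of $w_c,w'_c,O_c$ are standard Gaussians in the corresponding orthogonal complements. Put
$$\tau_a^{(j)}=\big\langle\nu(\varphi_a),\nu(r_{2L-1}(x^{(j)}))\big\rangle.$$

For a selected neuron in block $a$, each preactivation on $x^{(j)}$ is $\mu\tau_a^{(j)}$ plus a Gaussian with mean in $[-1,1]$ and variance at most one. With errors measured in conditional $L^2$,
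$$
f_c(x^{(j)})=\mu^2(\tau_a^{(j)})_+^2+O(\mu),\qquad
\langle O_c,\nu(u_{\sigma(b)})\rangle=-\mu\,\langle\nu(u_{\sigma(a)}),\nu(u_{\sigma(b)})\rangle+O(1).
$$
The product of these two quantities has error $O(\mu^2)$ in conditional $L^1$.

The vectors $u_a/\sqrt d$ are asymptotically orthonormal. The patch acts only in the last sublayer, so its effect on $r_{2L}$ is exactly additive. Summing over the selected neurons and applying Markov's inequality gives
$$
\langle u_{\sigma(b)},\tilde r_{2L}-r_{2L}\rangle=\frac{k\mu^3}{\sqrt n}\Big[(\tau_b^{(1)})_+^2-(\tau_b^{(0)})_+^2+o_P(1)\Big]. \tag{16}
$$

By (7),
$$\tau_b^{(j)}=\bar p_b(x^{(j)})/\|r_{2L-1}(x^{(j)})\|+o_P(1).$$
Equation (14) and Lemma A.1 now show that, w.h.p., the bracket in (16) at $b=a_e$ exceeds every other bracket by a positive constant. The prefactor tends to infinity, while $\langle u_a,r_{2L}\rangle=O_P(1)$. The final normalization multiplies all logits by one positive number. Thus $\sigma(a_e)$ is the top answer w.h.p.

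By (9), $\|\tilde r_{2L}\|$ remains bounded w.h.p., so the winning margins diverge. Theorem 3.1 then shows that the total score on each such margin tends to $-\infty$, as stated in Section 3.4.

**Step 4. Small budgets.** Suppose $k_n=o(\lambda_n)$. Apply Theorem 3.3 to a single item, and recall that $\mathcal K_n$ has diameter $O_P(1)$. Uniformly over patches of size at most $k_n$, the logits change by $o_P(1)$.

The unpatched logits of the item are i.i.d. $N(0,1)$ across answers. Hence w.h.p. no such patch changes the top answer, which equals $a_e$ with probability $1/|\mathcal A|$.

**Step 5. Uniformity over items.** The embeddings are i.i.d., and $C_\sigma$ uses no embedding of a token outside $\mathcal A$. Renaming those tokens therefore changes neither probability in the theorem. Up to renaming, there are finitely many lettered items of length at most $T$. Both limits are consequently uniform over items and vocabularies. ∎
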